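# Adversarial Costs Reduce to Fixed Costs: Black-Box Reinforcement Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning (RL) with adversarial costs have mostly been obtained one model at a time, years after their stochastic counterparts. We give a single reduction between the two problems. Consider any episodic environment with fixed, unknown dynamics, whose costs are linear in $d$ known features of the trajectory. Suppose that some algorithm has regret $R$ over $K$ episodes whenever the cost is fixed and known. Using it as a black box, with polynomial overhead, we obtain expected regret $\tilde O(d^{7.5}(R+\sqrt K))$ against an oblivious adversary, observing only the total cost of each episode. Hence, in every class of environments, the two minimax regrets agree up to $\mathrm{poly}(d,\log K)$ factors and an additive $\sqrt K$ term. One consequence is a model-free $\tilde O(\sqrt K)$ bound for adversarial MDPs with general value function approximation. We also prove that obliviousness is necessary: there is a class with $d=2$ and $R\le\sqrt K$ in which an adaptive adversary forces regret $\Omega(K^{7/12})$.

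## 1. Introduction

An agent facing unknown dynamics and changing costs must both explore the environment and hedge against the costs. Under bandit feedback these tasks interfere. Efroni et al. (2020) met this difficulty in policy optimization for tabular MDPs. Their method has $\tilde O(\sqrt K)$ regret for stochastic costs, while its adversarial version needs different estimators and obtains $\tilde O(K^{2/3})$. They asked whether the gap is real, and they stressed the need for methods that extend to nonlinear function approximation.

The gap has since been closed for tabular MDPs and for linear MDPs, by arguments tied to those models. The general question is whether adversarial costs make RL harder when the dynamics are fixed. It was raised by Foster et al. (2022) and taken up by Liu et al. (2025a, 2025b). Their general bounds either pay for the size of a model class or have rates slower than $\sqrt K$, and they carry no running-time guarantee.

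We answer the question for linear costs, with no assumption on the dynamics:

1. For an oblivious adversary, any algorithm with regret $R$ for fixed known costs yields one with regret $\tilde O(d^{7.5}(R+\sqrt K))$ under aggregate bandit feedback. The reduction runs in polynomial time (Section 6).
2. For an adaptive adversary, no such reduction exists, even with unlimited computation (Section 7).

The polynomial in $d$ is large, so we do not improve the specialized tabular and linear bounds. The gain is that every rate for fixed costs transfers, together with its computational guarantee.

**Table 1.** Adversarial costs with unknown dynamics and bandit feedback. Only the dependence on $K$ is shown. DEC stands for the decision-estimation coefficient.

| Work | Dynamics | Regret | Polynomial time |
|---|---|---|---|
| Efroni et al. (2020) | tabular | $K^{2/3}$ | yes |
| Zhang (2026) | tabular | $\sqrt K$ | yes |
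| Liu et al. (2026) | linear MDP | $\sqrt K$ | yes |
| Liu et al. (2025a) | finite model class | in terms of the DEC | no |
| Liu et al. (2025b) | bilinear or coverable, model-free | slower than $\sqrt K$ | no |
| **Corollary 2** | coverable, model-free | $\sqrt K$ | no |
| **Theorem 1** | arbitrary | $R+\sqrt K$ | if the base algorithm is |

## 2. Preliminaries

**Episodic environments.** The agent has a set $\Pi$ of policies. Playing $\pi\in\Pi$ produces a trajectory $\tau$ from a fixed, unknown distribution that depends only on $\pi$. No Markov property or full observability is assumed. A known map $\phi$ sends trajectories to the Euclidean unit ball $B\subset\mathbb R^d$, and $\mu(\pi)=\mathbb E_\pi\phi(\tau)$. A *mixture* is a finitely supported distribution over $\Pi$, played by sampling a policy at the start of the episode. We extend $\mu$ linearly to mixtures.

For example, in an MDP of horizon $H$ whose per-step costs are linear in $m$ features, $\phi$ stacks and rescales the $H$ feature vectors, and $d=mH$.

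**Fixed costs.** A *base algorithm* $\mathrm{BASE}$ receives $\theta\in B$ and interacts with the environment. It has *regret bound* $R$ if, for every $\theta\in B$, with probability at least $1-K^{-5}$ its policies satisfy

$$\sum_{i=1}^K\Big(\langle\theta,\mu(\pi_i)\rangle-\inf_{\pi\in\Pi}\langle\theta,\mu(\pi)\rangle\Big)\le R. \tag{2.1}$$

Every summand is nonnegative. The reduction knows $R$. It may start and pause copies of $\mathrm{BASE}$, and may replay policies that they have played.

**Adversarial costs.** An *oblivious* adversary, who knows the environment and the algorithm, fixes $\theta_1,\dots,\theta_K\in B$. In episode $k$ the agent plays $\pi_k$. It observes the trajectory and one number $\ell_k\in[-1,1]$ with mean $\langle\theta_k,\mu(\pi_k)\rangle$. This pair is drawn afresh from a distribution that depends only on $\pi_k$ and $k$. The main example is the total cost $\ell_k=\langle\theta_k,\phi(\tau_k)\rangle$. We define

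$$\mathrm{Regret}(K)=\sup_{\pi\in\Pi}\ \mathbb E\sum_{k=1}^K\langle\theta_k,\mu(\pi_k)-\mu(\pi)\rangle .$$

An *adaptive* adversary may choose $\theta_k$ after seeing the first $k-1$ episodes.

**Notations and definitions.** We write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$ and $h_G(v)=\max_{g\in G}\langle g,v\rangle$. We assume $K\ge\max\{3,d\}$, since our upper bounds are otherwise trivial. Throughout,

$$\rho=R+8\sqrt{K\ln K}.$$

**Frames.** A *frame* of a density on $\mathbb R^d$ with mean $\bar x$ and covariance $\mathrm{Cov}$ is a pair $(x,\Sigma)$ such that

$$\tfrac12\Sigma\preceq \mathrm{Cov}\preceq2\Sigma,\qquad \|x-\bar x\|_{\Sigma^{-1}}\le\frac1{320\sqrt d}.$$

Its *axes* $(s_j,u_j)$ are given by $\Sigma=\sum_j s_j^2u_ju_j^\top$, with $u_1,\dots,u_d$ orthonormal and $s_j>0$.

## 3. Related Work

**Adversarial tabular and linear MDPs.** Jin et al. (2020a) obtained $\tilde O(\sqrt K)$ regret in tabular MDPs, and Luo et al. (2021) did so by policy optimization. The optimal dependence on the remaining parameters was found recently (Kulkarni et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026). For linear MDPs, Liu et al. (2024) reached $\sqrt K$ inefficiently, and Liu et al. (2026) reached it in polynomial time.

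The last of these is the closest work, and our outer loop has the same skeleton as theirs. It runs continuous exponential weights on an outer approximation refined by cuts (Ito et al., 2019). It plays $2d$ points on the principal axes (Abernethy et al., 2008). It cancels estimation bias by shrinking the cumulative cost vector, an idea that descends from Lee et al. (2020). Liu et al. (2026) use the linear MDP structure to answer new optimization queries in every episode from stored data. A black-box learner cannot do this, and the new parts of our method replace that ability.

**General function approximation.** Liu et al. (2025a) bound the adversarial regret, for convex cost classes, through the stochastic DEC and the log-cardinalities of the model and policy classes. This shows that one upper bound transfers, but that bound can be far above the minimax regret. Liu et al. (2025b) give the first sublinear model-free bounds for bilinear and coverable MDPs under bandit feedback, assuming known linear cost features as we do. Both papers allow adaptive adversaries.

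**Reductions in RL.** Miryoosefi et al. (2019) use approachability (Blackwell, 1956) to steer expected features with repeated calls to an RL solver. Our tracker has a similar goal, but must stay near its target while it learns. It selects directions by the center-of-gravity method (Bertsimas and Vempala, 2004). Wei and Luo (2021) give a black-box reduction for non-stationary RL. It needs optimistic base algorithms and a sublinear amount of change.

## 4. Exponential Weights on an Unknown Set

Our problem is a linear bandit over the unknown set $\mathrm{conv}\,\mu(\Pi)$. We keep a convex set $P$ that contains it, and a density proportional to $e^{-\eta\langle L,w\rangle}$ on $P$, where $L$ estimates the cumulative cost. Implementing this with a black box meets three obstacles.

First, each fresh copy of $\mathrm{BASE}$ may cost $R$, so we cannot follow a density that changes in every episode. We instead freeze $2d$ targets around its mean and run a multi-armed bandit on them. We update the density only when some pair of opposite targets differs greatly in cumulative cost. By then the bandit has outperformed the mean by enough to pay for restarting everything.

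Second, we need policies whose expected features match a target, although $\mathrm{BASE}$ only minimizes linear functions. Section 5 constructs them.

Third, these policies match the target only on average over time, and the costs may oscillate in step with them. We break this correlation by running the learning process at a random speed.

## 5. Tracking Lemma

Fix a target $z\in2B$, and write $e(\sigma)=\mu(\sigma)-z$ for a mixture $\sigma$. Algorithm 1 keeps the running sum of these errors small, or proves that $z$ is infeasible. A *step* is one episode played by the tracker. The tracker never looks at the costs $\ell_k$.

> **Algorithm 1: Tracker for $z$**
>
> Set $G=B$, with no stored records. Repeat the following *call*.
>
> Take a frame $(g,\Sigma)$ of the uniform density on $G$, with axes $(s_j,u_j)$. Start a fresh copy of $\mathrm{BASE}(g)$. Set $W_0=0$ and $V_1=\dots=V_d=0$. For $i=1,2,\dots$:
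>
> 1. Play the next policy $\pi_i$ of this copy, give it the trajectory $\tau$, and set $X_i=\phi(\tau)-z$.
> 2. If $\sum_{i'\le i}\langle g,X_{i'}\rangle>3\rho$, **halt** and output $g$.
> 3. Let $W_i$ be $W_{i-1}+X_i$ with each coordinate in the basis $(u_j)$ clipped to $[-\rho,\rho]$. Let $o_i=W_{i-1}+X_i-W_i$ be the overflow. Add $|\langle o_i,u_j\rangle|$ to each $V_j$.
> 4. Given the records $(v_l,N_l,\nu_l)$, find $\lambda_l\ge0$ with
> $$\Big\|o_i+\sum_l\lambda_lv_l\Big\|+\rho\sum_l\lambda_l\le h_G(o_i)+\frac1K. \tag{5.1}$$
> For each $l$, add $\lambda_lN_l$ to the debt $D_l$, play $\nu_l$ for $\lfloor D_l\rfloor$ steps, and keep only the fractional part of $D_l$.
> 5. If $s_jV_j\ge300\rho$ for some $j$, consider the two weight sequences $\alpha_{i'}=\max\{0,\pm\langle W_{i'-1},u_j\rangle/\rho\}$, $i'\le i$. Choose the one for which $v=\sum\alpha_{i'}X_{i'}$ has the larger $|\langle v,u_j\rangle|$. Store $v$, the mass $N=\sum\alpha_{i'}$ and the mixture $\nu=\sum\alpha_{i'}\pi_{i'}/N$ as a record with zero debt. Replace $G$ by $\{g'\in G:\langle g',v\rangle\ge-\rho\}$ and end the call.

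By Lagrangian duality, the minimum of the left side of (5.1) is $h_G(o_i)$. Slater's condition holds at $0\in G$. So line 4 is always feasible.

**Lemma 1 (Tracking).** *There is a universal constant $C_0\ge1$ such that the following holds with $\Delta=C_0d^3\rho\ln K$. Run Algorithm 1 for $K$ steps or until it halts, and let $\sigma_1,\sigma_2,\dots$ be the mixtures it plays. With probability at least $1-2K^{-4}$:*

*(a) $\|\sum_{i\le n}e(\sigma_i)\|\le\Delta$ after every step $n$;*

*(b) if it halts with output $g$, then $\langle g,\mu(\pi)-z\rangle\ge1/K$ for all $\pi\in\Pi$.*

The proof is in Appendix A. The set $G$ contains the directions against which the records cannot yet push. A call that overflows too much produces a record that removes a quarter of $G$, so there are only $O(d\log K)$ calls.

## 6. The Reduction for Oblivious Adversaries

For a large enough universal constant $C_1$, set

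$$b=C_1d\Delta\ln K,\qquad \beta=2000\,d^{3/2}b,\qquad \eta=\frac{10^{-6}}{d\beta},\qquad \kappa=40\,\eta\sqrt d\,b .$$

We group the episodes into consecutive pairs. A leftover episode adds at most $2$ to the regret, and we ignore it.

> **Algorithm 2: Reduction from adversarial to fixed costs**
>
> Set $P=2B$ and $L=0$. Repeat the following *epoch*.
>
> 1. Take a frame $(x,\Sigma)$ of the density $p(w)\propto e^{-\eta\langle L,w\rangle}$ on $P$, with axes $(s_j,u_j)$. Start a tracker for each target $z_{\pm j}=x\pm s_ju_j/20$. Merge their steps cyclically in the order $1,-1,2,-2,\dots$. Let $i_0$ denote the first merged step at which a tracker halts, with $i_0=\infty$ if there is none. Draw $\omega$ uniformly from $[1,2]$. Set $\hat C_a=0$ for all $a\in\{\pm1,\dots,\pm d\}$.
> 2. For the pairs $t=1,2,\dots$ of this epoch:
>    - Let $n_t=\lfloor(t-1)/(4d)\rfloor$. Let $\bar\sigma_{t,a}$ be the average of the first $n_t$ mixtures played by tracker $a$, or a fixed policy if $n_t=0$.
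>    - A fair coin makes one episode of the pair a *tracking* episode and the other a *bandit* episode.
>    - *Tracking.* If $t=\lceil i\omega\rceil$ for an integer $i$ and no tracker has halted, execute merged step $i$. Otherwise play the average of $\bar\sigma_{t,a}$ over $a$.
>    - *Bandit.* Let $q^0_t(a)\propto\exp(-\hat C_a/(d\sqrt K))$ and $q_t(a)=\frac12q_t^0(a)+\frac1{4d}$. Draw $a\sim q_t$, play $\bar\sigma_{t,a}$, observe $\ell$, and add $\ell/q_t(a)$ to $\hat C_a$.
>    - Let $\Gamma_j=(\hat C_j-\hat C_{-j})/2$ and $\gamma=\max_j|\Gamma_j|$. Leave the loop if $\gamma\ge\beta$, if $t=2i_0$, or if no pairs remain.
> 3. Set $\hat\Theta=\sum_j\mathrm{clip}_{[-K,K]}(20\Gamma_j/s_j)\,u_j$ and $L\leftarrow(1-\kappa)L+\hat\Theta$.
> 4. If $t=2i_0$ and the halted tracker $a$ returned $g$, make the *cut* $P\leftarrow\{w\in P:\langle g,w-z_a\rangle\ge0\}$.

Merged step $i\le i_0$ is executed no later than pair $2i$. Also $2dn_t\le(t-1)/2<i_0$. Therefore the mixtures $\bar\sigma_{t,a}$ are available before pair $t$, and the test $t=2i_0$ can be carried out. By Lemma 5(a) in Appendix E, the targets lie in $P$, and $P$ keeps positive volume.

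**Theorem 1.** *Suppose that $\mathrm{BASE}$ has regret bound $R$. Against any oblivious adversary, Algorithm 2 satisfies*

$$\mathrm{Regret}(K)=O\Big(d^{7.5}\ln^3K\,\big(R+\sqrt{K\ln K}\big)\Big).$$

*It can be implemented with at most $K$ episodes of $\mathrm{BASE}$ in total, replays of stored policies, and $\mathrm{poly}(d,K)$ further arithmetic operations.*

*Proof sketch.* The full proof is in Appendix B. Fix a comparator $\pi$ and let $y=\mu(\pi)$. Within an epoch, let $\bar\theta_t$ be the average cost vector of pair $t$, let $\Theta=\sum_t\bar\theta_t$, and let $c_t(a)=\langle\bar\theta_t,\mu(\bar\sigma_{t,a})\rangle$. Let $\vartheta_t$ and $\sigma^{\rm tr}_t$ be the cost vector and the mixture of the tracking episode. The coin of pair $t$ is independent of $x$, $q_t$ and $\bar\sigma_{t,a}$. Hence the regret against $\pi$ equals

$$\mathbb E\sum_{\text{epochs}}\Big[\underbrace{2\langle\Theta,x-y\rangle}_{\rm(i)}+\underbrace{\sum_t\langle q_t,c_t\rangle-\langle\Theta,x\rangle}_{\rm(ii)}+\underbrace{\sum_t\langle\vartheta_t,\mu(\sigma^{\rm tr}_t)-x\rangle}_{\rm(iii)}\Big]. \tag{6.1}$$

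**Term (i): Exponential weights.** This is at most a telescoping term plus $\gamma/4+480d^{3/2}b$. A cut lowers the bound by $1/(6\eta)$.

**Term (ii): Bandit gain.** The best target beats $x$ by about $\gamma$, so this term is at most $b-\gamma/2$.

**Term (iii): Exploration.** Averaging over $\omega$ makes the cost vector seen by merged step $i$ vary slowly in $i$. Summation by parts and Lemma 1 bound the expectation by $b$.

Every epoch but the last ends with $\gamma\ge\beta$ or with a cut, and so pays for its own errors. The telescoping terms sum to $O(d\ln K/\eta)$. ∎

For a class $\mathcal M$ of environments, let $\mathsf{Fix}_K(\mathcal M)$ be the minimax expected regret when a fixed $\theta\in B$ is given to the agent. Let $\mathsf{Adv}_K(\mathcal M)$ be the minimax regret against oblivious adversaries.

**Corollary 1 (Equivalence).** *For every class $\mathcal M$,*

$$\mathsf{Fix}_K(\mathcal M)\le\mathsf{Adv}_K(\mathcal M)\le O\Big(d^{7.5}\ln^4K\,\big(\mathsf{Fix}_K(\mathcal M)+\sqrt{K\ln K}\big)\Big).$$

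Next, consider an MDP with countably many states and actions, horizon $H$, a fixed initial state $s_1$, and a class $\Pi$ of Markov policies. Suppose that $\langle\theta,\phi(\tau)\rangle=\sum_hc_h^\theta(s_h,a_h)$ for known functions with $|c_h^\theta|\le1$.

A *hypothesis* $f$ consists of a policy $\pi_f\in\Pi$ and state-action functions $f_1,\dots,f_H$ with values in $[-1,1]$. With $f_{H+1}=0$, define

$$(\mathcal T_h^\theta f)(s,a)=c_h^\theta(s,a)+\mathbb E_{\pi_f}\big[f_{h+1}(s_{h+1},a_{h+1})\mid s_h=s,a_h=a\big].$$

**Corollary 2 (General function approximation).** *Suppose that for each $\theta\in B$ the agent has a set $\mathcal F_\theta$ of at most $F$ hypotheses, where $F\ge2$, and that the following hold.*

- *Realizability: some $f\in\mathcal F_\theta$ has $f_h=\mathcal T_h^\theta f$ for all $h$, and $\pi_f$ is optimal in $\Pi$ for $\theta$.*
- *Completeness: $\mathcal T_h^\theta f\in\{f'_h:f'\in\mathcal F_\theta\}$ for all $f\in\mathcal F_\theta$ and all $h$.*
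- *Coverability: there are distributions $\nu_h$ such that the step-$h$ occupancy measure of every $\pi\in\Pi$ is at most $C_{\rm cov}\nu_h$.*

*Then regret $\tilde O\big(d^{7.5}H\sqrt{C_{\rm cov}K\ln F}\big)$ is achievable against oblivious adversaries.*

Both corollaries are proved in Appendix C. When $\pi_f$ is greedy for $f$, the assumptions of Corollary 2 are those of Xie et al. (2023), imposed for each cost. Pairing each policy with its candidate $Q$-functions gives assumptions of the kind used by Liu et al. (2025b). To our knowledge, this is the first model-free $\sqrt K$ bound in this setting with bandit feedback.

**Remark 6.1 (Other base algorithms).** After an affine rescaling of costs, Theorem 1 gives $\tilde O(\sqrt K)$ adversarial regret from each of the following:

- the stochastic policy optimization algorithm of Efroni et al. (2020), for tabular MDPs;
- LSVI-UCB (Jin et al., 2020b), for linear MDPs, in polynomial time;
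- optimistic maximum likelihood (Liu et al., 2022), for undercomplete weakly revealing POMDPs with costs on the observations, against all history-dependent policies.

**Remark 6.2 (The additive term).** A $d$-armed bandit has $R=0$ and adversarial regret $\Omega(\sqrt{dK})$ (Auer et al., 2002). So neither the $\sqrt K$ term nor a polynomial dependence on $d$ can be removed.

## 7. A Lower Bound for Adaptive Adversaries

The random speed protects exploration only if the adversary cannot observe its progress. No other method can remove this restriction in general.

**Theorem 2.** *There is a class of environments with $d=2$ in which one base algorithm has regret at most $\sqrt K$ for every $K$ and every fixed cost. Yet for every $K$ and every algorithm, some environment in the class and some adaptive adversary force*

$$\mathrm{Regret}(K)\ge\tfrac3{128}\lfloor K^{1/12}\rfloor^7 .$$

*This holds even if $\theta_k$ is revealed after episode $k$.*

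*Proof sketch.* The full proof is in Appendix D. A slightly better action lies at the end of a chain in which each action reveals the next. Each action of the chain has a hidden sign in its second feature. For a fixed cost, the chain is worth following only when that feature matters little. An adaptive adversary instead biases the cost against the next hidden sign, for too short a time for the agent to exploit the bias. At each link the agent must either pay or wait. ∎

## 8. Discussion

**Exploration vs. hedging.** For linear costs and oblivious adversaries, the two tasks can be solved separately. At fixed $d$, a class has adversarial regret $\tilde O(K^\alpha)$, for $\alpha\ge1/2$, exactly when it has such regret for fixed known costs. Theorem 2 shows that rate-preserving results for adaptive adversaries must use more about the environment than its fixed-cost regret.

**Open questions.** We do not know the best exponent of $d$, or whether $7/12$ is the worst exponent for adaptive adversaries. Our bound holds in expectation, because Term (iii) is controlled only on average over $\omega$. A high-probability version remains open, as does the case of unknown cost features.

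## References

- Abernethy, Hazan, Rakhlin (2008). Competing in the dark: an efficient algorithm for bandit linear optimization. COLT.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Bertsimas, Vempala (2004). Solving convex programs by random walks. J. ACM.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. Pacific J. Math.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games.*
- Efroni, Shani, Rosenberg, Mannor (2020). Optimistic policy optimization with bandit feedback. ICML.
- Foster, Rakhlin, Sekhari, Sridharan (2022). On the complexity of adversarial decision making. NeurIPS.
- Ito et al. (2019). Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS.
- Jin, Jin, Luo, Sra, Yu (2020a). Learning adversarial MDPs with bandit feedback and unknown transition. ICML.
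- Jin, Yang, Wang, Jordan (2020b). Provably efficient reinforcement learning with linear function approximation. COLT.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. NeurIPS.
- Kulkarni, Nguyen, Chang, Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- Lee, Luo, Wei, Zhang (2020). Bias no more. NeurIPS.
- Li, Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? COLT.
- Liu, Wei, Zimmert (2024). Towards optimal regret in adversarial linear MDPs with bandit feedback. ICLR.
- Liu, Wei, Zimmert (2025a). Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974.
- Liu, Wei, Zimmert (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
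- Liu, Wei, Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms.
- Luo, Wei, Lee (2021). Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS.
- Miryoosefi, Brantley, Daumé, Dudík, Schapire (2019). Reinforcement learning with convex constraints. NeurIPS.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Zhang (2026). B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

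## Appendix A. Tracking

### A.1 Failure Events

By Lemma 5(a), $g\in G\subseteq B$, so $\mathrm{BASE}(g)$ is defined. Say that a call *fails* if its copy of $\mathrm{BASE}$ accumulates regret above $R$, or if

$$\Big\|\sum_{i\le n}\alpha_i\big(X_i-e(\pi_i)\big)\Big\|>\rho$$

for some $n$ and one of the $2d+1$ sequences $\alpha_i\equiv1$ and $\alpha_i=\max\{0,\pm\langle W_{i-1},u_j\rangle/\rho\}$.

These weights are predictable and lie in $[0,1]$. Each sum is therefore a martingale with increments of norm at most $2$. There are at most $K$ calls. By (2.1) and Fact 1 in Appendix E, some call fails with probability at most

$$K\big(K^{-5}+2(2d+1)K^{-8}\big)\le2K^{-4}.$$

We assume below that no call fails. In particular, every record satisfies

$$\|v_l-N_le(\nu_l)\|\le\rho. \tag{A.1}$$

### A.2 Proof of Lemma 1

We use $\|o_i\|\le\|X_i\|\le3$, $s_j\le\sqrt2$ and $\rho^2\ge64K$. Within a call, let $e^*=\inf_\pi\langle g,e(\pi)\rangle$.

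**Halting is correct.** If the tracker halts at iteration $n$, then $\sum_{i\le n}\langle g,e(\pi_i)\rangle>2\rho$. So $ne^*>2\rho-R\ge1$, which proves (b).

**A new record has small inner product with $g$.** Suppose that the call ends in line 5 at iteration $n$. It did not halt in line 2, so $ne^*\le\sum_{i\le n}\langle g,e(\pi_i)\rangle\le4\rho$. The numbers $\langle g,e(\pi_i)\rangle-e^*$ are nonnegative and sum to at most $R$. Since $\alpha_i\in[0,1]$,

$$\langle g,v\rangle\le\rho+\sum_i\alpha_i\big(\langle g,e(\pi_i)\rangle-e^*\big)+n\max\{e^*,0\}\le6\rho. \tag{A.2}$$

**A new record is long.** Let $j$ be the index in line 5, and write a second subscript $j$ for the coordinate along $u_j$. If $o_{i,j}\ne0$, then $W_{i,j}=\rho\,\mathrm{sign}(o_{i,j})$. Hence

$$(W_{i-1,j}+X_{i,j})^2=(W_{i,j}+o_{i,j})^2\ge W_{i,j}^2+2\rho|o_{i,j}|.$$

Summing over $i$ and dividing by $2\rho$ gives

$$\sum_i\frac{W_{i-1,j}}\rho X_{i,j}\ge V_j-\frac{9K}{2\rho}.$$

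The left side is the difference between the two candidate values of $\langle v,u_j\rangle$. Therefore

$$\|v\|_\Sigma\ge s_j|\langle v,u_j\rangle|\ge\tfrac12(300\rho-\rho)\ge140\rho. \tag{A.3}$$

This step is deterministic, so $N>0$ and the mixture $\nu$ is always defined.

**There are few calls.** By (A.2) and (A.3), every $g'$ with $\langle-v,g'-g\rangle>\|v\|_\Sigma/20$ has $\langle g',v\rangle<-\rho$. By Lemma 5(a), each record thus removes at least a quarter of the volume of $G$. On the other hand $\|v\|\le3K$, so $G$ always contains $K^{-1}B$. The number $m$ of records satisfies $(3/4)^m\ge K^{-d}$, and hence $m\le4d\ln K$.

**Each call adds little error.** Apply Lemma 5(b) with $U=0$ to both $0$ and $g'\in G$. This gives $\|g'\|_{\Sigma^{-1}}\le16d$. Thus

$$h_G(o)\le16d\|o\|_\Sigma\le16d\sum_js_j|\langle o,u_j\rangle|.$$

Throughout a call, $s_jV_j\le300\rho+5$ for all $j$. So $\sum_ih_G(o_i)=O(d^2\rho)$.

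Let $\lambda_{i,l}$ be the multipliers of iteration $i$. By (5.1) and (A.1),

$$\Big\|o_i+\sum_l\lambda_{i,l}N_le(\nu_l)\Big\|\le h_G(o_i)+\frac1K .$$

Also $\sum_{i\le n}X_i=W_n+\sum_{i\le n}o_i$. It follows that

$$\Big\|\sum_{i\le n}\Big(e(\pi_i)+\sum_l\lambda_{i,l}N_le(\nu_l)\Big)\Big\|\le\rho+\sqrt d\rho+\sum_{i\le n}h_G(o_i)+1=O(d^2\rho).$$

At the end of an iteration, the total error of all steps played is a sum of at most $m+1$ such vectors, minus $\sum_lD_le(\nu_l)$. The last term has norm at most $3m$. The total is therefore $O(d^3\rho\ln K)$.

Finally, (5.1) gives $\sum_l\lambda_{i,l}\le4/\rho$. One iteration thus contains at most $1+4K/\rho+m\le1+\rho+m$ steps, each with error of norm at most $3$. So the same order of bound holds in the middle of an iteration and at a halting step. This proves (a). ∎

## Appendix B. Oblivious Adversaries

### B.1 Failure Events

Condition on the history at the start of an epoch. The distribution of a trajectory does not depend on when it is played, and each tracker sees only its own trajectories. We may therefore generate the epoch in the following order:

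1. Run each tracker separately for $K$ steps or until it halts.
2. Generate the coins and the bandit episodes.
3. Draw $\omega$, which places the steps already generated into tracking episodes.

The index $i_0$ and the mixtures $\bar\sigma_{t,a}$ depend only on stage 1. The length of the epoch, the vectors $\vartheta_t$ and the updates of $P$ and $L$ depend only on stages 1 and 2. All of these are therefore independent of $\omega$.

Let $F^{\rm tr}$ be the event that one of the $2d$ runs violates Lemma 1. Its probability is at most $4K^{-3}$. Outside $F^{\rm tr}$, we have $\|\mu(\bar\sigma_{t,a})-z_a\|\le\varepsilon_t$, where $\varepsilon_t=3$ if $n_t=0$ and $\varepsilon_t=\Delta/n_t$ otherwise. Consequently

$$\sum_t\varepsilon_t\le\mathcal E:=4d\big(3+\Delta(1+\ln K)\big). \tag{B.1}$$

Let $\hat c_t(a)$ be the increment of $\hat C_a$ in pair $t$. Then $|\hat c_t(a)|\le4d$, and its mean given the runs and the earlier part of stage 2 is $c_t(a)$. Let $F^{\rm est}$ be the event that one of the $2d+1$ martingales

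$$\sum_t\big(\hat c_t(a)-c_t(a)\big),\qquad \sum_t\langle q_t^0,\hat c_t-c_t\rangle$$

exceeds $\xi=20d\sqrt{K\ln K}$ in absolute value during the epoch. Their increments are at most $5d$, so Fact 1 gives $\Pr(F^{\rm est})\le K^{-3}$.

The *good event* is that neither failure occurs in any epoch. There are at most $K/2$ epochs, so it has probability at least $1-1/K$.

### B.2 Regret Analysis: Proof of Theorem 1

Define the potential

$$\Psi=\ln\int_Pe^{-\eta\langle L,w-y\rangle}\,dw .$$

Initially $\Psi=\ln\mathrm{vol}(2B)$. On the good event, Lemma 1(b) shows that $P$ always contains $y+K^{-1}B$. Jensen's inequality on this ball gives $\Psi\ge\ln\mathrm{vol}(K^{-1}B)$. The total decrease of $\Psi$ is thus at most $d\ln(2K)$.

For one epoch, let primes denote the updated quantities, and let $\chi\in\{0,1\}$ indicate a cut. By (6.1) and Lemma 4 below, the regret against $\pi$ is at most $\mathbb E Q$, where

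$$Q=\sum_{\text{epochs}}\big[{\rm(i)}+{\rm(ii)}+b\big].$$

On the good event, Lemmas 2 and 3 below and the inequality $482d^{3/2}b\le\beta/4$ give

$${\rm(i)}+{\rm(ii)}+b\le\frac{2(\Psi-\Psi')}\eta+\frac\beta4-\frac\gamma4-\frac\chi{6\eta}.$$

In every epoch but the last, $\gamma\ge\beta$ or $\chi=1$. In either case the last three terms have nonpositive sum. Hence $Q\le2d\ln(2K)/\eta+\beta/4$ on the good event. Outside it, $Q\le(9+b)K$. Altogether,

$$\mathbb EQ=O(d^2\beta\ln K)=O(d^{4.5}\Delta\ln^2K)=O(d^{7.5}\rho\ln^3K).$$

This is the claimed regret bound. The running time is treated in Section B.3. ∎

**Lemma 2 (Exponential weights term).** *On the good event,*

$${\rm(i)}\le\frac{2(\Psi-\Psi')}\eta+\frac\gamma4+480d^{3/2}b-\frac\chi{6\eta}.$$

*Proof.* Let $U(w)=\eta\langle L,w\rangle-\min_{w'\in P}\eta\langle L,w'\rangle$. The update rule gives

$$\Psi'-\Psi=\eta\langle\hat\Theta,y-x\rangle-\kappa U(y)+\ln\mathbb E_{w\sim p}\Big[\mathbf 1_{P'}(w)\,e^{\kappa U(w)}\,e^{-\eta\langle\hat\Theta,w-x\rangle}\Big].$$

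By Hölder's inequality, the last term is at most

$$\tfrac13\ln p(P')+\tfrac13\ln\mathbb Ee^{3\kappa U}+\tfrac13\ln\mathbb Ee^{-3\eta\langle\hat\Theta,w-x\rangle}.$$

A cut passes through a target, so by Lemma 5(a) the first summand is at most $\frac\chi3\ln\frac34\le-\chi/12$. Since $3\kappa\le1/2$, Lemma 5(d) bounds the second by $2d\kappa$.

For the third, one pair changes $\gamma$ by at most $2d$, so $\gamma\le2\beta$. Also $\|\hat\Theta\|_\Sigma\le20\sqrt d\,\gamma$, and hence $\|3\eta\hat\Theta\|_\Sigma\le1/4$. Lemma 5(c) bounds the third summand by

$$\frac{\eta\gamma}{16}+13200\,d\eta^2\gamma^2\le\frac{\eta\gamma}8.$$

We conclude that

$$\eta\langle\hat\Theta,x-y\rangle\le\Psi-\Psi'-\kappa U(y)+2d\kappa+\frac{\eta\gamma}8-\frac\chi{12}. \tag{B.2}$$

It remains to replace $\hat\Theta$ by $\Theta$. On the good event, for $C_1$ large enough,

$$|\hat C_a-\langle\Theta,z_a\rangle|\le\xi+\mathcal E\le b\quad\text{for all }a. \tag{B.3}$$

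Hence $|20\Gamma_j-s_j\langle\Theta,u_j\rangle|\le20b$. Clipping cannot increase this error, because $|\langle\Theta,u_j\rangle|\le K$. So $\|\Theta-\hat\Theta\|_\Sigma\le20\sqrt d\,b$. Since $y\in P$, Lemma 5(b) yields

$$\eta\langle\Theta-\hat\Theta,x-y\rangle\le20\eta\sqrt d\,b\,\big(2U(y)+8d\big)=\kappa U(y)+4d\kappa .$$

Add this to (B.2) and multiply by $2/\eta$. ∎

**Lemma 3 (Bandit term).** *On the good event, ${\rm(ii)}\le b-\gamma/2$.*

*Proof.* We have $\min\{\hat C_j,\hat C_{-j}\}=\frac12(\hat C_j+\hat C_{-j})-|\Gamma_j|$ and $z_j+z_{-j}=2x$. So (B.3) gives

$$\min_a\hat C_a\le\langle\Theta,x\rangle-\gamma+\xi+\mathcal E.$$

Apply Fact 2 to the losses $\hat c_t$, and use that $F^{\rm est}$ does not occur:

$$\sum_t\langle q_t^0,c_t\rangle\le\langle\Theta,x\rangle-\gamma+2\xi+\mathcal E+d\sqrt K\,(\ln(2d)+4).$$

By (B.1), the uniform distribution over arms has total cost at most $\langle\Theta,x\rangle+\mathcal E$. The distribution $q_t$ is the average of $q_t^0$ and the uniform distribution. All error terms are $O(d\Delta\ln K)$, so the claim holds for $C_1$ large enough. ∎

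**Lemma 4 (Exploration term).** *Given any history at the start of an epoch, $\mathbb E[{\rm(iii)}]\le b$.*

*Proof.* Term (iii) never exceeds $3K$, so $F^{\rm tr}$ contributes $O(1)$. Condition on stages 1 and 2 of Section B.1, outside $F^{\rm tr}$. Then $\omega$ is still uniform on $[1,2]$.

By (B.1), the tracking episodes that execute no merged step contribute at most $\mathcal E$ in total.

Let $n=\min\{i_0,K\}$. For $i\le n$, let $\sigma_i$ be the mixture of merged step $i$, and let $S_i=\sum_{i'\le i}(\mu(\sigma_{i'})-x)$. Opposite targets are adjacent in the merged order, so their offsets from $x$ cancel. Lemma 1(a) therefore gives $\|S_i\|\le2d\Delta+2$.

Set $\vartheta_t=0$ after the end of the epoch, and define $\bar\vartheta_i=\mathbb E_\omega\vartheta_{\lceil i\omega\rceil}$. The expected contribution of the merged steps is

$$\sum_{i\le n}\langle\bar\vartheta_i,\mu(\sigma_i)-x\rangle=\langle\bar\vartheta_n,S_n\rangle+\sum_{i<n}\langle\bar\vartheta_i-\bar\vartheta_{i+1},S_i\rangle .$$

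The uniform densities on $[i,2i]$ and $[i+1,2i+2]$ have $L^1$ distance $4/(i+1)$. Since $\|\vartheta_t\|\le1$, we get $\|\bar\vartheta_i-\bar\vartheta_{i+1}\|\le4/(i+1)$. The display is thus at most $(2d\Delta+2)(1+4\ln K)$. The sum of all contributions is at most $b$ for $C_1$ large enough. ∎

### B.3 Computation

Line 4 of Algorithm 1 is a convex program with at most $K$ variables, solved to accuracy $1/K$. At most $2K$ frames are needed, if each tracker computes a frame only when it is about to play.

On the good event, each density is log-linear on an explicitly described convex set. This set lies in $2B$ and contains a ball of radius $1/K$, which convex programming can locate. The log-density has slope at most $\eta\sqrt dK^2$. The sampling and rounding algorithms of Lovász and Vempala (2007) then produce a frame in $\mathrm{poly}(d,K)$ time, with failure probability at most $K^{-2}$.

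If a computation exceeds its time bound or cannot proceed, play a fixed policy for the remaining episodes. This implementation can be coupled to a run with valid frames so that the two differ with probability $O(1/K)$. The expected regret changes by $O(1)$.

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 1.** An agent who knows $\theta$ can simulate the feedback $\langle\theta,\phi(\tau)\rangle$. This gives the first inequality.

For the second, take an algorithm with expected fixed-cost regret at most $\bar R=\mathsf{Fix}_K(\mathcal M)+1$. Run $\lceil\log_2(2K^5)\rceil$ independent copies in rounds, with one episode per surviving copy in each round. After each round, discard every copy whose realized total cost exceeds the smallest one among survivors by more than $2\bar R+2\xi'$, where $\xi'=C\sqrt{K\ln K}$.

Imagine each copy extended to $K$ episodes. By Markov's inequality and Fact 1, for a large constant $C$, both of the following hold with probability at least $1-K^{-5}$:

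- some copy has regret at most $2\bar R$;
- the realized total cost of every copy always stays within $\xi'$ of $\sum_i\langle\theta,\mu(\pi_i)\rangle$.

Since regrets are nonnegative, that good copy is never discarded. Every survivor then has regret at most $4\bar R+4\xi'$, and a copy adds at most $2$ in its last round. The combined algorithm satisfies (2.1) with $R=O(\ln K\,(\bar R+\xi'))$. Apply Theorem 1. ∎

**Proof of Corollary 2.** It suffices to give a base algorithm. We use GOLF (Jin et al., 2021) with the analysis of Xie et al. (2023), repeated here to cover non-greedy policies.

Fix $\theta$ and drop it from the notation. Write $f_h(s,\pi_f)$ for the average of $f_h(s,\cdot)$ under $\pi_f$. For a state-action function $u$, let

$$\mathcal L_h^k(u,f)=\sum_{i<k}\big(u(s_h^i,a_h^i)-c_h(s_h^i,a_h^i)-f_{h+1}(s_{h+1}^i,\pi_f)\big)^2 .$$

In episode $k$, call $f\in\mathcal F$ *admissible* if $\mathcal L_h^k(f_h,f)\le\min_{f'\in\mathcal F}\mathcal L_h^k(f'_h,f)+\zeta$ for all $h$. Here $\zeta=C\ln(KHF)$ for a large constant $C$. Choose the admissible $f^k$ with the smallest $f_1(s_1,\pi_f)$, and play its policy $\pi_k$.

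Each summand of $\mathcal L_h^k(f'_h,f)-\mathcal L_h^k(\mathcal T_hf,f)$ is bounded by a constant. Its conditional mean is $\mathbb E_{\pi_i}(f'_h-\mathcal T_hf)^2$, and its conditional variance is at most a constant times this mean. By Freedman's inequality, with probability at least $1-K^{-5}$, for all $f,f',h,k$,

$$\mathcal L_h^k(f'_h,f)-\mathcal L_h^k(\mathcal T_hf,f)\ge\tfrac12\sum_{i<k}\mathbb E_{\pi_i}(f'_h-\mathcal T_hf)^2-\zeta .$$

So the realizable hypothesis is always admissible. By completeness, the error $\delta_h^k=f_h^k-\mathcal T_hf^k$ satisfies $\sum_{i<k}\mathbb E_{\pi_i}(\delta_h^k)^2\le4\zeta$. By optimism and telescoping over $h$, the regret is at most $\sum_{h,k}\mathbb E_{\pi_k}|\delta_h^k|$.

Fix $h$. Let $p_k$ be the step-$h$ occupancy measure of $\pi_k$, and let $M_k=\sum_{i<k}p_i$. The triples $(k,s,a)$ with $M_k<C_{\rm cov}\nu_h$ carry total mass at most $2C_{\rm cov}$, and contribute at most $4C_{\rm cov}$. On the other triples, $p_k/M_k\le2\ln(M_{k+1}/M_k)$. Summing over them and using Cauchy–Schwarz,

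$$\sum p_k|\delta_h^k|\le\Big(\sum\frac{p_k^2}{M_k}\Big)^{1/2}\Big(\sum M_k(\delta_h^k)^2\Big)^{1/2}\le\sqrt{2C_{\rm cov}\ln K}\,\sqrt{4\zeta K}.$$

The regret is also at most $2K$, so $R=O(H\sqrt{C_{\rm cov}K\zeta\ln K})$. Apply Theorem 1. ∎

## Appendix D. Adaptive Adversaries: Proof of Theorem 2

**The class.** For an integer $m\ge1$, let

$$n=m^{10},\qquad N=m^2,\qquad \epsilon=\frac1{16m^5},\qquad \delta=\epsilon N=\frac1{16m^3}.$$

An environment is specified by $m$, distinct points $a_1,\dots,a_{n+1}\in[0,1]$, and signs $b_1,\dots,b_n\in\{\pm1\}$. An episode consists of one action from $[0,1]\cup\{+,-\}$. The initial state reveals $m$ and $a_1$. The observed features are deterministic:

- the actions $\pm$ give $(0,\pm1)$;
- for $i\le n$, the action $a_i$ gives $(0,b_i)$ and reveals $a_{i+1}$;
- the action $a_{n+1}$ gives $(-\epsilon,0)$;
- every other action gives $(0,0)$.

**Fixed costs.** Let $\theta=(\theta',\theta'')$. If $|\theta''|\ge\epsilon\theta'$, one of the actions $\pm$ is optimal. Otherwise $a_{n+1}$ is optimal, and each $a_i$ has regret at most $2\epsilon$. Following the chain then costs at most $2\epsilon\min\{n,K\}\le2\epsilon\sqrt{nK}\le\sqrt K$.

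**The adversary.** Take $m=\lfloor K^{1/12}\rfloor$, so that $K\ge nN$. Draw all $a_i$ and $b_i$ independently and uniformly. Almost surely, the agent never plays an $a_i$ before it is revealed.

For $i\le n$, *stage* $i$ begins once $a_i$ is revealed and ends with its first play. The adversary sets $\theta_k=\frac12(1,Z_k)$. In the first $N$ episodes of stage $i$, the $Z_k$ are independent signs with mean $\delta b_i$. In all other episodes, $Z_k=0$. If the action of episode $k$ has second feature $\phi''_k$, its regret against $a_{n+1}$ is

$$\tfrac\epsilon2\,\mathbf 1\{\text{the action is not }a_{n+1}\}+\tfrac12Z_k\phi''_k .$$

Consider one of the first $N$ episodes of stage $i$. If the agent plays $a_i$, the second term has conditional mean $\delta/2$. Call the stage *fast* in that case.

Otherwise $\phi''_k$ is determined by the agent's history and action. Let $S$ be the sum of the earlier $Z$'s in this stage. The posterior mean of $b_i$ is $\tanh(S\,\mathrm{artanh}\,\delta)$, whose absolute value is at most $2\delta|S|$. So the second term has conditional mean at least $-\delta^2|S|$.

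Draw the $N$ signs of each stage in advance. Every partial sum has $\mathbb E|S|\le\sqrt N+\delta N\le2m$. The episodes of the second kind therefore contribute at least $-nN\cdot2m\delta^2=-n\delta/8$ in expectation. The expected regret is thus at least

$$\mathbb E\Big[\tfrac\epsilon2\,\#\{\text{episodes not playing }a_{n+1}\}+\tfrac\delta2\,\#\{\text{fast stages}\}\Big]-\frac{n\delta}8 .$$

If all $n$ stages end, each is fast or lasts more than $N$ episodes, so the bracket is at least $n\delta/2$. Otherwise $a_{n+1}$ is never played, and the bracket is at least $\epsilon K/2\ge n\delta/2$. Hence the expected regret is at least $3n\delta/8=3m^7/128$. Some environment in the class attains at least this average. ∎

## Appendix E. Useful Lemmas

**Fact 1** (Pinelis, 1994, Theorem 3.5). If a martingale in $\mathbb R^d$ starts at zero and has increments of norm at most $c$, then $\Pr(\max_{n\le K}\|M_n\|\ge t)\le2e^{-t^2/(2c^2K)}$.

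**Fact 2** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Exponential weights with rate $\alpha$ over $A$ arms, with losses in an interval of length $c$, has regret at most $(\ln A)/\alpha+\alpha c^2T/8$ after any $T$ rounds.

**Fact 3** (Lovász and Vempala, 2007, Section 5). Marginals of log-concave densities are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|\ge t)\le e^{1-t}$.

The next lemma collects standard consequences in the form that we need.

**Lemma 5 (Frames).** *Let $p\propto e^{-U}$ on a convex body $P\subset\mathbb R^d$, where $U$ is affine and $\min_PU=0$. Let $(x,\Sigma)$ be a frame of $p$, and let $w\sim p$.*

*(a) For $v\ne0$, $\Pr\big(\langle v,w-x\rangle>\|v\|_\Sigma/20\big)\ge1/4$. Consequently, if $\|z-x\|_{\Sigma^{-1}}\le1/20$, then every open half-space with $z$ on its boundary has mass at least $1/4$, and $z\in P$.*

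*(b) For $y\in P$, $\|y-x\|_{\Sigma^{-1}}\le2U(y)+8d$.*

*(c) If $\|v\|_\Sigma\le1/4$, then $\ln\mathbb Ee^{\langle v,w-x\rangle}\le\|v\|_\Sigma/(320\sqrt d)+11\|v\|_\Sigma^2$.*

*(d) For $\lambda\in[0,1)$, $\mathbb Ee^{\lambda U(w)}\le(1-\lambda)^{-d}$.*

*Proof.* For $v\neq0$, let $Y=\langle v,w-\bar x\rangle/\|v\|_{\rm Cov}$, to which Fact 3 applies.

(a) The event contains $\{Y>\sqrt2\,(\frac1{20}+\frac1{320})\}$. This has probability at least $1/e-0.08>1/4$. The consequence follows from $\langle v,z-x\rangle\le\|v\|_\Sigma/20$ and the separation theorem.

(b) Choose coordinates in which $\bar x=0$ and $\mathrm{Cov}=I$. Let $A=\{w\in P:\langle y,w\rangle\ge0\}$, so that $p(A)\ge1/e$. The set $A'=(A+y)/2$ lies in $P$. Since $U$ is affine and nonnegative,

$$p(A')\ge2^{-d}e^{-U(y)/2}p(A).$$

Every point of $A'$ has component at least $\|y\|/2$ along $y$, so $p(A')\le e^{1-\|y\|/2}$. Taking logarithms gives $\|y-\bar x\|_{{\rm Cov}^{-1}}\le U(y)+2d\ln2+4$. Passing to the frame multiplies this bound by $\sqrt2$ and adds at most $1/320$, which gives (b).

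(c) The tail bound gives $\mathbb E|Y|^k\le e\,k!$. For $s=\|v\|_{\rm Cov}\le1/2$, it follows that

$$\mathbb Ee^{sY}\le1+e\sum_{k\ge2}s^k\le1+2es^2\le1+11\|v\|_\Sigma^2 .$$

Take logarithms and add $\langle v,\bar x-x\rangle\le\|v\|_\Sigma/(320\sqrt d)$.

(d) Let $w_0\in P$ have $U(w_0)=0$. The map $w\mapsto w_0+(1-\lambda)(w-w_0)$ sends $P$ into $P$ and multiplies $U$ by $1-\lambda$. A change of variables gives $\int_Pe^{-(1-\lambda)U}\le(1-\lambda)^{-d}\int_Pe^{-U}$. ∎
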